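\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{The Halpern-type proximal point algorithm\\ with vanishing step sizes in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the lower bound on the step sizes from Sipo\c s's strong convergence theorem for the abstract Halpern-type proximal point algorithm. A condition on exponential sums is necessary and sufficient for convergence in all proper CAT(0) spaces and, when the weights do not concentrate on sparse sets of times, in all complete CAT(0) spaces. Without this proviso the criterion is false, already for weights which exceed $1/(n+1)$ by an arbitrarily slowly growing factor.
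\end{abstract}

\section{Introduction}

The proximal point algorithm \cite{Roc76} approximates a zero of a monotone operator by successively applying its resolvents $T_n$, of orders $\gamma_n>0$ called step sizes. Since it need not converge strongly \cite{Gul91}, Kamimura and Takahashi \cite{KamTak00} and Xu \cite{Xu02} combined it with Halpern's iteration \cite{Hal67}. Given an anchor $u$ and weights $\alpha_n$, the resulting algorithm is
\begin{equation}\label{hppa}
x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n.
\end{equation}
Aoyama and Toyoda \cite{AoyToy17} proved its strong convergence, in a class of Banach spaces, provided that
\begin{equation}\label{old}
\lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad \inf_n\gamma_n>0.
\end{equation}

In CAT(0) spaces, the various kinds of resolvents were unified by Leu\c stean, Nicolae and Sipo\c s \cite{LNS18} through the notions of jointly firmly nonexpansive and, more generally, jointly $(P_2)$ families of mappings. Sipo\c s \cite[Theorem 3.4]{Sip22} showed that for any such family on a complete CAT(0) space, \eqref{old} makes $(x_n)$ converge to the common fixed point nearest to $u$, and extracted a rate of metastability. Simpler rates were later found by Firmino and Leu\c stean \cite{FirLeu25}, who work with step sizes having a positive limit. Variants of the algorithm for monotone vector fields are studied in \cite{ChaKoh26}.

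The results known to us which allow $\gamma_n\to0$ for general monotone problems are set in linear spaces. Sulaver \cite{Sul26} proved convergence in Hilbert spaces when $\alpha_n/\gamma_n^2\to0$, with exceptional indices of finite total weight allowed, and showed that the exponent $2$ is sharp for a scheme in which each resolvent is followed by a second mapping. For the related flow $-\dot x\in Ax+\eps(t)x$, where $\eps(t)\to0$ and $\int\eps=\infty$, Cominetti, Peypouquet and Sorin \cite{CPS08} proved strong convergence if $\eps$ has bounded variation, and gave a counterexample without this assumption.

{\it Our aim is to find what should replace the hypothesis $\inf_n\gamma_n>0$ for jointly $(P_2)$ families, and to show that the answer depends on the geometry of the space.}

We use three explicit conditions on the parameters, stated in Definition~\ref{cond}: absence of resonance (R), non-concentration on sets of density zero (D), and a condition (V) which implies both and which follows from \eqref{old} and from Sulaver's hypothesis. Assuming $\sum\alpha_n=\infty$, we prove the following.
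\begin{itemize}
\item Conditions (R) and (D) give convergence in every complete CAT(0) space. Condition (R) is necessary, and in proper spaces it suffices on its own (Theorems~\ref{main} and~\ref{exact}).
\item Convergence holds for all step sizes $\gamma_n'\geq\gamma_n$ if and only if (V) holds (Theorem~\ref{stable}). This identifies all the lower bounds which can replace the constant one in \eqref{old}.
\item In general complete CAT(0) spaces, (R) does not suffice (Theorem~\ref{counter}).
\end{itemize}
For example, if $\alpha_n=1/(n+1)$ and $\gamma_n=(n+1)^{-g}$, convergence is guaranteed exactly when $g<1$, while \eqref{old} requires $g\leq0$ and the quadratic condition requires $g<1/2$. For $1/2\leq g<1$, (R) remains the exact criterion when these parameters are distorted by bounded factors, and it ceases to be so under any allowance which tends to infinity. We do not obtain a criterion covering all parameters and all complete CAT(0) spaces at once, and we do not claim that (D) is necessary. We show that uniform rates of metastability exist, but we do not compute them.

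The difficulty is that, for small steps, the usual energy estimate no longer shows that the iterates are approximate fixed points of $T_0$. They may instead follow a continuous flow for a long time. We replace each iterate by its squared distance function, in the spirit of the types of Krivine and Maurey \cite{KriMau81}, and take a limit distribution of these functions. Condition (D) forces their minimizers to be almost periodic for the flow. Condition (R) then makes the distribution of the minimizers invariant, so that its barycenter is a fixed point. For the role of almost periodicity in the study of contraction semigroups, see \cite{DafSle73} and, in CAT(0) spaces, \cite{KhaPou19}.

Section~\ref{sec:prelim} collects the definitions and the known facts we use. Section~\ref{sec:main} contains the convergence theorems and their concrete instances, and Section~\ref{sec:counter} the counterexample.

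\section{Preliminaries}\label{sec:prelim}

We refer to \cite{BriHae99,Bac14} for CAT(0) spaces. In such a space $(X,d)$, we write $(1-t)x+ty$ for the point of the unique geodesic from $x$ to $y$ at distance $td(x,y)$ from $x$. The space is {\it proper} if its closed balls are compact. If $X$ is complete, each nonempty closed convex $C\subseteq X$ has a nearest point projection $P_C$, which is nonexpansive. Call a continuous $\Phi:X\to[0,\infty)$ {\it strongly convex} if
$$\Phi((1-t)x+ty)\leq(1-t)\Phi(x)+t\Phi(y)-t(1-t)d^2(x,y)$$
for all $x,y\in X$ and $t\in[0,1]$. The CAT(0) inequality says that each $d^2(\cdot,z)$ is strongly convex.

\begin{lemma}[{\cite[Proposition 2.2.17]{Bac14}}]\label{min}
A strongly convex function $\Phi$ on a complete CAT(0) space has a unique minimizer $c(\Phi)$, and $\Phi(z)\geq\min\Phi+d^2(z,c(\Phi))$ for all $z$.
\end{lemma}

Throughout, $(\alpha_n)\subseteq[0,1]$ and $(\gamma_n)\subseteq(0,\infty)$. Following \cite{LNS18}, self-mappings $T_n$ of $X$ are {\it jointly firmly nonexpansive} with respect to $(\gamma_n)$ if
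$$d(T_nx,T_my)\leq d((1-s)x+sT_nx,(1-t)y+tT_my)$$
for all $n,m,x,y$ and all $s,t\in[0,1]$ with $(1-s)\gamma_n=(1-t)\gamma_m$. They are {\it jointly $(P_2)$} if, for all $n,m,x,y$,
\begin{equation}\label{p2}
\frac{d^2(T_nx,T_my)+d^2(y,T_my)-d^2(y,T_nx)}{\gamma_m}\leq\frac{d^2(x,T_my)-d^2(x,T_nx)-d^2(T_nx,T_my)}{\gamma_n}.
\end{equation}
We recall the following from \cite{LNS18} and \cite[Section 2]{Sip22}. The first property implies the second, and it holds for proximal mappings, for resolvents of nonexpansive mappings and for resolvents of maximally monotone operators on Hilbert spaces. The members of a jointly $(P_2)$ family are nonexpansive and have the same fixed point set $F$, which is closed and convex. Taking $y=p\in F$ in \eqref{p2} gives
\begin{equation}\label{fejer}
d^2(T_nx,p)\leq d^2(x,p)-d^2(x,T_nx).
\end{equation}
We call the parameters $(\alpha_n)$, $(\gamma_n)$ {\it admissible for $X$} if \eqref{hppa} converges to $P_Fu$ for all $u,x_0\in X$ and all families on $X$ which are jointly $(P_2)$ with respect to $(\gamma_n)$ and have $F\neq\emptyset$.

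We now introduce the conditions on the parameters. Put
$$t_n:=\sum_{k=0}^n\gamma_k,\qquad \sigma_n:=\sum_{k=0}^{n-1}(\alpha_k+\gamma_{k+1}^2).$$
Thus $t_n$ is the elapsed time, while $\sigma_n$ measures the damping caused by the anchor and by the implicit steps. A {\it block} is a set $[m,n]=\{m,\dots,n\}\subseteq\N$ with $m\leq n$. Its {\it size} is $\sigma_n-\sigma_m$ and its {\it duration} is $t_n-t_m$. The {\it weight} of $A\subseteq\N$ is $\alpha(A):=\sum_{k\in A}\alpha_k$. A block of size at most $M$ has weight at most $M+1$. It can be cut into at most $M/\delta+1$ blocks of size at most $\delta$, according to the value of $\lfloor(\sigma_k-\sigma_m)/\delta\rfloor$.

A sequence of blocks $(I_j)$ is {\it short} if their sizes are bounded and $\min I_j\to\infty$. A bounded complex sequence $(c_k)$ is {\it negligible} if
$$\lim_{j\to\infty}\sum_{k\in I_j}\alpha_kc_k=0\quad\text{for every short sequence }(I_j).$$
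The negligible sequences form a closed subspace of $\ell^\infty$. Finally, the upper Banach density of $B\subseteq\N$ is $\lim_{L\to\infty}\max_m|B\cap[m,m+L-1]|/L$.

\begin{definition}\label{cond}
We consider the following conditions.
\begin{itemize}
\item[\rm(H)] $\sum_n\alpha_n=\infty$.
\item[\rm(R)] For every real $\omega\neq0$, the sequence $(e^{\ii\omega t_k})$ is negligible.
\item[\rm(D)] For every $B\subseteq\N$ of upper Banach density zero, the sequence $(1_B(\lfloor t_k\rfloor))$ is negligible.
\item[\rm(V)] The constant sequence $1$ is negligible.
\end{itemize}
\end{definition}

Halpern's condition (H) is necessary for admissibility when all $\alpha_n<1$, as the identity mappings on $\R$ show.

\begin{lemma}\label{par}
\begin{enumerate}[(i)]
\item Condition {\rm(V)} implies {\rm(R)} and {\rm(D)}.
\item If $\alpha_n\to0$ and $\{n\mid\alpha_n\geq\eps\gamma_n^2\}$ has finite weight for each $\eps>0$, then {\rm(V)} holds. In particular, \eqref{old} implies {\rm(V)}.
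\item If {\rm(R)} holds, then the durations of any short sequence $(I_j)$ with $\inf_j\alpha(I_j)>0$ tend to infinity. In particular, $\alpha_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear. In (ii), a block $[m,n]$ of size at most $M$ has weight at most $\alpha_m+\eps M$ plus a tail of a convergent series. For (iii), a block $I$ of duration at most $L$ satisfies $|\sum_{k\in I}\alpha_ke^{\ii t_k/L}|\geq\alpha(I)\cos1$, so no subsequence of the durations is bounded. The last assertion follows by considering singletons.
\end{proof}

\section{Convergence theorems}\label{sec:main}

In this section, $X$ is a complete CAT(0) space, $(T_n)$ is jointly $(P_2)$ with respect to $(\gamma_n)$, $F\neq\emptyset$, and $(x_n)$ satisfies \eqref{hppa}. Put $w:=P_Fu$ and $y_n:=T_nx_n$, and choose $b>0$ with $d(u,w),d(x_0,w)\leq b/2$. By induction, all $x_n$ and $y_n$ lie within $b/2$ of $w$. In particular, $d(x_{n+1},y_n)\leq b\alpha_n$.

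\subsection{Preparatory lemmas}

For $x\in X$ and $\lambda>0$, set
$$\ell(x):=\sup_n\frac{d(x,T_nx)}{\gamma_n}\in[0,\infty],\qquad \rho_\lambda(x):=\inf_{z\in X}\big(2d(x,z)+\lambda\ell(z)\big).$$

\begin{lemma}\label{speed}
For all $m$ and $y$, we have $\ell(T_my)\leq d(y,T_my)/\gamma_m\leq\ell(y)$. Each $\rho_\lambda$ is finite and $2$-Lipschitz, and
$$\rho_\lambda(x)\leq\lambda\ell(x),\qquad\rho_\lambda(T_nx)\leq\rho_\lambda(x),\qquad d(x,T_nx)\leq\rho_{\gamma_n}(x).$$
\end{lemma}

\begin{proof}
Take $x=T_my$ in \eqref{p2} and put $r:=d(x,T_nx)$. As $d(y,T_nx)\leq d(y,x)+r$, we get $-2rd(y,x)/\gamma_m\leq-2r^2/\gamma_n$, which proves the first assertion. The others follow from it and from nonexpansiveness, which gives $d(x,T_nx)\leq2d(x,z)+\gamma_n\ell(z)$.
\end{proof}

We first show that any failure of convergence can be detected on a short sequence of blocks.

\begin{proposition}\label{reduce}
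Assume {\rm(H)} and $\alpha_n\to0$, and put $\beta_k:=d^2(u,w)-d^2(u,y_k)$. If $(x_n)$ does not converge to $w$, then there is a short sequence $(I_j)$ with $\inf_j\sum_{k\in I_j}\alpha_k\beta_k>0$.
\end{proposition}

\begin{proof}
Put $s_k:=d^2(x_k,w)$ and $r_k:=d(x_k,y_k)$, and choose $\eps>0$ with $\limsup s_k>5\eps$. By the CAT(0) inequality and \eqref{fejer},
$$s_{k+1}\leq\alpha_kd^2(u,w)+(1-\alpha_k)(s_k-r_k^2)-\alpha_k(1-\alpha_k)d^2(u,y_k).$$
For large $k$ we have $\alpha_k\leq\min(1/2,\eps/b^2)$, and then $s_{k+1}\leq s_k+\eps$ and
\begin{equation}\label{gain}
s_k\geq3\eps\quad\Longrightarrow\quad s_{k+1}-s_k+\eps\alpha_k\leq h_k:=\alpha_k(\beta_k-\eps)-\tfrac12r_k^2.
\end{equation}
Take a large $n$ with $s_{n+1}>5\eps$. Let $m\leq n$ be the largest index such that $s_m\leq4\eps$ or $\alpha([m,n])\geq b^2/\eps$. By (H), $m$ exists and tends to infinity with $n$. By maximality, $\alpha([m,n])\leq W:=b^2/\eps+1$ and $s_k>4\eps$ for $m<k\leq n+1$, so also $s_m>3\eps$. Summing \eqref{gain}, we find in either case that
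$$\sum_{k=m}^nh_k\geq s_{n+1}-s_m+\eps\alpha([m,n])\geq\eps.$$

Next, there is an $\eta>0$ such that $\beta_k>\eps$ implies $d(y_k,T_0y_k)\geq2\eta$. Otherwise we find a bounded sequence $(z_i)$ with $d(z_i,T_0z_i)\to0$ and $d^2(u,z_i)\leq d^2(u,w)-\eps$. The strongly convex function $\Phi:=\limsup_id^2(\cdot,z_i)$ satisfies $\Phi\circ T_0\leq\Phi$, so $c(\Phi)\in F$. Lemma~\ref{min} then gives the contradiction
$$d^2(u,w)\leq d^2(u,c(\Phi))\leq\Phi(u)\leq d^2(u,w)-\eps.$$

Cut $[m,n]$ into at most $N:=2bW/\eta+1$ blocks $[m',n']$ with $2b\sum_{k=m'}^{n'-1}\alpha_k\leq\eta$. On one of them the sum of the $h_k$ is at least $\eps/N$. Deleting its final indices as long as $h_k\leq0$, we get a block $I$ with $\sum_Ih_k\geq\eps/N$ whose last index $l$ has $\beta_l>\eps$. Write $\rho:=\rho_{\gamma_0}$. By Lemma~\ref{speed}, $\rho(y_{k+1})\leq\rho(y_k)+2b\alpha_k$ for all $k$, and hence, for $k\in I$,
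$$\gamma_0r_k/\gamma_k\geq\rho(y_k)\geq\rho(y_l)-\eta\geq d(y_l,T_0y_l)-\eta\geq\eta.$$
Since $\sum_Ih_k>0$, we have $\sum_Ir_k^2\leq2b^2W$, so $\sum_I\gamma_k^2\leq2b^2W\gamma_0^2/\eta^2$. Thus the size of $I$ is bounded independently of $n$, while $\sum_I\alpha_k\beta_k\geq\eps/N$.
\end{proof}

When the step sizes can be arbitrarily small, the family generates a flow. The argument is an adaptation of Kobayashi's estimate \cite{Kob75}; for monotone vector fields on CAT(0) spaces, a generation theorem was proved in \cite{CKK19}.

\begin{proposition}\label{flow}
Assume that $\inf_n\gamma_n=0$ and let $C$ be the closure of $\{z\mid\ell(z)<\infty\}$. Then $C$ is convex and contains every $y_k$. Moreover, there is a semigroup $(S_t)_{t\geq0}$ of nonexpansive self-mappings of $C$, continuous in $t$, such that:
\begin{enumerate}[(i)]
\item every common fixed point of the $S_t$ lies in $F$;
\item if $z\in C$ and $[m,k]$ has size at most $\delta$, then
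\begin{equation}\label{track}
d(y_k,S_{t_k-t_m}z)\leq d(y_m,z)+\err_\delta(z),
\end{equation}
where $\err_\delta:=b\delta+\rho_{\sqrt\delta}$ tends to $0$ with $\delta$, uniformly on compact subsets of $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{speed}, $C$ contains the ranges of the $T_n$. As $\lambda\to0$, the $2$-Lipschitz functions $\rho_\lambda$ tend to $0$ on a dense subset of $C$, hence uniformly on compact subsets. Choose members $U_i$ of the family with step sizes $h_i\to0$. Then $x\in C$ if and only if $U_ix\to x$. If $x,y\in C$ and $z=(1-t)x+ty$, the CAT(0) inequality and nonexpansiveness give
$$\limsup_id^2(U_iz,z)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y)=0.$$
So $C$ is convex.

Let $V$, $V'$ be finite compositions of members of the family. Let $s$, $s'$ be the sums of the step sizes of their factors, and $v$, $v'$ the sums of the squares of these step sizes. We claim that, if $\ell(z)<\infty$,
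\begin{equation}\label{kob}
d^2(Vz,V'z)\leq\ell(z)^2\big((s-s')^2+v+v'\big).
\end{equation}
If one composition is empty, say $V'$, this follows from $d(Vz,z)\leq s\ell(z)$. Otherwise let $T_n$ and $T_m$ be the outermost factors. From \eqref{p2},
$$(\gamma_n+\gamma_m)d^2(T_nx,T_my)\leq\gamma_md^2(x,T_my)+\gamma_nd^2(T_nx,y).$$
So \eqref{kob} follows by induction on the total number of factors, using, for $\Delta=s-s'$, the identity
$$\gamma_m\big((\Delta-\gamma_n)^2-\gamma_n^2\big)+\gamma_n\big((\Delta+\gamma_m)^2-\gamma_m^2\big)=(\gamma_n+\gamma_m)\Delta^2.$$

By \eqref{kob} and density, for each $z\in C$ and $t\geq0$ there is a point $S_tz\in C$ such that $U_i^{p_i}z\to S_tz$ along any subsequence on which $p_ih_i\to t$. The $S_t$ are nonexpansive and form a semigroup. Passing to the limit in \eqref{kob} gives $d(S_tz,S_sz)\leq\ell(z)|t-s|$ and $d(Vz,S_sz)\leq\ell(z)\sqrt v$ when $\ell(z)<\infty$. Therefore, for all $z\in C$, the orbit of $z$ is continuous and $d(Vz,S_sz)\leq\rho_{\sqrt\delta}(z)$ if $v\leq\delta$. Now take $V=T_k\cdots T_{m+1}$. Iterating $d(y_{n+1},T_{n+1}x)\leq d(y_n,x)+b\alpha_n$ gives $d(y_k,Vz)\leq d(y_m,z)+b\delta$, and (ii) follows.

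For (i), let $z$ be fixed by all $S_t$, and put $z_p:=U_i^pz$. By the definition of $S_t$, $\max_{p\leq1/h_i}d(z_p,z)\to0$ as $i\to\infty$. By \eqref{p2},
$$\frac{h_i}{\gamma_0}\big(d^2(z_p,T_0z)+d^2(z,T_0z)-d^2(z,z_p)\big)\leq d^2(z_{p-1},T_0z)-d^2(z_p,T_0z).$$
Summing over $1\leq p\leq1/h_i$ and letting $i\to\infty$, we get $2d^2(z,T_0z)/\gamma_0\leq0$.
\end{proof}

In this setting, let $K$ be the union of all compact sets $E\subseteq C$ with $S_tE=E$ for all $t\geq0$. The next lemma is classical in substance (cf.\ \cite{DafSle73}).

\begin{lemma}\label{ap}
On $K$, the semigroup extends to a group $(S_t)_{t\in\R}$ of isometries. If $z\in C$ has a totally bounded orbit and $\liminf_{t\to\infty}d(S_tz,z)=0$, then $z\in K$.
\end{lemma}

\begin{proof}
Any two points of $K$ lie in a single set $E$ as above, and a nonexpansive surjection of a compact metric space onto itself is an isometry \cite[Theorem 1.6.15]{BBI01}. Hence each $S_t$ maps $K$ isometrically onto $K$. For the second assertion, let $E$ be the closure of the orbit of $z$. The compact set $S_tE\subseteq E$ contains $S_sz$ for all $s\geq t$, so it contains $z$. Being mapped into itself by the semigroup, it equals $E$.
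\end{proof}

\subsection{Main results}

The following is our main convergence theorem. By Lemma~\ref{par}, it contains \cite[Theorem 3.4]{Sip22}.

\begin{theorem}\label{main}
Let $X$ be a complete CAT(0) space and let $(T_n)$ be jointly $(P_2)$ with respect to $(\gamma_n)$, with common fixed point set $F\neq\emptyset$. Let $u\in X$ and let $(x_n)$ satisfy \eqref{hppa}. Assume {\rm(H)} and {\rm(R)}. If {\rm(D)} holds, or if $\{x_n\mid n\in\N\}$ is relatively compact, then $(x_n)$ converges strongly to $P_Fu$.
\end{theorem}

\begin{proof}
We may assume that $X$ is separable, by replacing it with the closure of the countable set generated from $u$, $x_0$, $w$ by midpoints and the $T_n$. Suppose that $(x_n)$ does not converge to $w$. As $\alpha_n\to0$, Proposition~\ref{reduce} provides a short sequence $(I_j)$, and $\inf_j\alpha(I_j)>0$. By Lemma~\ref{par}, $t_n\to\infty$ and $\inf_n\gamma_n=0$. So $C$, $(S_t)$ and $K$ are defined.

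Put $\Phi_k:=d^2(\cdot,y_k)$ and let $\mathcal T$ be the closure of $\{\Phi_k\mid k\in\N\}$ under pointwise convergence. Each $\Phi\in\mathcal T$ is strongly convex, $\sqrt\Phi$ is $1$-Lipschitz and $\Phi(w)\leq b^2$. In particular, $\mathcal T$ is compact and metrizable. Since $y_k\in C$, we have $\Phi\circ P_C\leq\Phi$, so $c(\Phi)\in C$. The map $c:\mathcal T\to X$ is Borel. Indeed, if $(z_i)$ is dense in $X$, then by Lemma~\ref{min} $c(\Phi)$ is the limit as $l\to\infty$ of
\begin{equation}\label{select}
\text{the first $z_i$ such that }\Phi(z_i)<\inf_{i'}\Phi(z_{i'})+1/l.
\end{equation}
After passing to a subsequence, the weighted sums of point masses $\sum_{k\in I_j}\alpha_k\delta_{\Phi_k}$ converge weakly to a finite Borel measure $P$ on $\mathcal T$, and
\begin{equation}\label{bad}
\int\Phi(u)\,dP(\Phi)<P(\mathcal T)\,d^2(u,w).
\end{equation}
Let $\nu$ be the image of $P$ under $c$. It is concentrated on its support, which is a bounded subset of $C$.

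\medskip\noindent{\bf Claim 1.} The support of $\nu$ is contained in $K$.

\smallskip\noindent{\bf Proof of claim:} Let $z$ be in the support and let $r>0$. We have $\Phi(z)\leq\min\Phi+r^2$ whenever $c(\Phi)$ is close enough to $z$, hence on a set of positive measure. So, for some $\mu\in r^2\N$, the closed set
$$\mathcal N:=\{\Phi\in\mathcal T\mid\Phi\geq\mu\text{ on $X$ and }\Phi(z)\leq\mu+2r^2\}$$
has positive measure. Choose $\delta\in(0,1]$ with
$$\sqrt{\mu+2r^2}+\err_\delta(z)\leq\sqrt{\mu+4r^2}.$$
Apply weak convergence to shrinking open neighbourhoods of $\mathcal N$, and cut each $I_j$ into boundedly many blocks of size at most $\delta$. Along a subsequence, we obtain sets $A_j\subseteq I_j$, each contained in a block of size at most $\delta$, with
$$\inf_j\alpha(A_j)>0,\qquad\max_{k\in A_j}\dist(\Phi_k,\mathcal N)\to0,\qquad t_{\min A_{j+1}}-t_{\max A_j}>j.$$

{\bf Case I.} Condition (D) holds.

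Then $B:=\{\lfloor t_k\rfloor\mid k\in\bigcup_jA_j\}$ has upper Banach density $\theta>0$. Let $\Delta$ be the set of positive integers which are differences of infinitely many pairs of elements of $B$. By a standard pigeonhole argument, $\Delta$ is infinite with bounded gaps. Namely, at most $1/\theta$ translates of $B$ can have pairwise finite intersections. If $H\subseteq\N$ is a maximal set of such shifts, then every integer greater than $\max H$ belongs to $H+\Delta$.

Let $h\in\Delta$. Because the gaps between the $A_j$ grow, for infinitely many $j$ there are $m_j<k_j$ in $A_j$ with $\lfloor t_{k_j}\rfloor-\lfloor t_{m_j}\rfloor=h$. Along a subsequence, $t_{k_j}-t_{m_j}\to s$ with $|s-h|\leq1$, while $\Phi_{m_j}\to\Phi\in\mathcal N$ and $\Phi_{k_j}\to\Phi'\in\mathcal N$. By \eqref{track},
$$\sqrt{\Phi'(S_sz)}\leq\sqrt{\Phi(z)}+\err_\delta(z)\leq\sqrt{\mu+4r^2}.$$
By Lemma~\ref{min}, both $S_sz$ and $z$ lie within $2r$ of $c(\Phi')$, so $d(S_sz,z)\leq4r$. Hence there is an $L$ such that every interval of length $L$ in $[0,\infty)$ contains an $s$ with $d(S_sz,z)\leq4r$. For such an $s$ and $t\geq s$, we have $d(S_tz,S_{t-s}z)\leq4r$. So the orbit of $z$ stays within $4r$ of the compact set $\{S_tz\mid0\leq t\leq L\}$.

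{\bf Case II.} The set $\{x_n\mid n\in\N\}$ is relatively compact.

Then the closure $Y$ of $\{y_n\mid n\in\N\}$ is compact, each $\Phi\in\mathcal T$ has the form $d^2(\cdot,y)$, and $\mu=0$. Put $m_j:=\min A_j$ and $n_j:=\max A_j$. By Lemma~\ref{par}, $t_{n_j}-t_{m_j}\to\infty$. For large $j$, we have $d(y_{n_j},z)\leq2r$ and, by \eqref{track},
$$d(y_k,S_{t_k-t_{m_j}}z)\leq3r\quad\text{for all }k\in[m_j,n_j].$$
Thus $\liminf_{t\to\infty}d(S_tz,z)\leq5r$. Since consecutive times $t_k$ in this block differ by at most $1$, the orbit of $z$ stays within $3r$ of the compact set $\{S_sy\mid y\in Y,\ 0\leq s\leq1\}$.

In both cases $r$ was arbitrary, so $z\in K$ by Lemma~\ref{ap}.\hfill$\blacksquare$

\medskip\noindent{\bf Claim 2.} The measure $\nu$ is invariant under every $S_s$.

\smallskip\noindent{\bf Proof of claim:} Fix $s\in\R$, points $z_1,\dots,z_p\in K$ and a bounded $G:\R^p\to\R$ which is $1$-Lipschitz for the maximum norm. We first show that
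\begin{equation}\label{law}
\int G\big((\sqrt{\Phi(z_i)})_{i\leq p}\big)\,dP=\int G\big((\sqrt{\Phi(S_sz_i)})_{i\leq p}\big)\,dP.
\end{equation}
Let $E\subseteq K$ be a compact set which contains the $z_i$ and is invariant under the group. The functions $\psi_k(z):=d(y_k,S_{t_k}z)$ on $E$ are uniformly bounded and $1$-Lipschitz. Given $\eps>0$, we can therefore partition them into finitely many classes of diameter at most $\eps$ in the supremum norm. Fix a representative of each class. Choose $\delta$ with $\err_\delta\leq\eps$ on $E$. Applying \eqref{track} to $S_{t_m}z$, we see that $\psi_k\leq\psi_m+\eps$ whenever $[m,k]$ has size at most $\delta$.

Consider a block of size at most $\delta$, with first index $m$. Let $n$ be its last index such that $\psi_n$ is in the class of $\psi_m$, and let $\psi$ represent that class. For $k\in[m,n]$ we have $\psi_n-\eps\leq\psi_k\leq\psi_m+\eps$, so $\|\psi_k-\psi\|_\infty\leq2\eps$. Repeat this from $n+1$; no class is used twice. It follows that each $I_j$ can be cut into a number of blocks bounded independently of $j$, on each of which $\psi_k$ is within $2\eps$ of a single representative.

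For a representative $\psi$, put $f(t):=G((\psi(S_{-t}z_i))_{i\leq p})$. This function is continuous, and its translates are relatively compact in the supremum norm, because $E$ is compact and the $S_t$ are isometries of it. By the Bohr--Bochner theorem \cite[Section VI.5]{Kat04}, $f$ is a uniform limit of trigonometric polynomials. Hence $f(t)-f(t-s)$ is a uniform limit of such polynomials without constant term, and by (R) the sequence $(f(t_k)-f(t_k-s))$ is negligible. On a block attached to $\psi$, this sequence is within $4\eps$ of
$$G\big((d(y_k,z_i))_{i\leq p}\big)-G\big((d(y_k,S_sz_i))_{i\leq p}\big),$$
since $d(y_k,z)=\psi_k(S_{-t_k}z)$ for $z\in E$. Any choice of sub-blocks of the $I_j$ is again short. Multiplying by $\alpha_k$, summing over $I_j$ and letting $j\to\infty$, we find that the two sides of \eqref{law} differ by at most $4\eps P(\mathcal T)$. This proves \eqref{law}.

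Now let $(z_i)$ be dense in $K$. By \eqref{law}, the sequences $(\Phi(z_i))_i$ and $(\Phi(S_sz_i))_i$ have the same distribution under $P$. Apply the rule \eqref{select} to both of them. For almost every $\Phi$ we have $c(\Phi)\in K$, by Claim 1, and then the selected points converge to $c(\Phi)$ and to $S_{-s}c(\Phi)$, respectively. So these two points have the same distribution.\hfill$\blacksquare$

\medskip
Consider the strongly convex function $\Psi(x):=P(\mathcal T)^{-1}\int d^2(x,z)\,d\nu(z)$ and its minimizer $q$. As $\Psi\circ P_C\leq\Psi$, we have $q\in C$. By Claim 2 and nonexpansiveness, $\Psi(S_sq)\leq\Psi(q)$ for all $s\geq0$. So $q$ is fixed by the semigroup, and $q\in F$ by Proposition~\ref{flow}. Using Lemma~\ref{min} twice, we obtain
$$d^2(u,w)\leq d^2(u,q)\leq\Psi(u)\leq\frac1{P(\mathcal T)}\int\Phi(u)\,dP(\Phi),$$
which contradicts \eqref{bad}.
\end{proof}

\begin{theorem}\label{exact}
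Assume {\rm(H)}. The following are equivalent:
\begin{enumerate}[(i)]
\item condition {\rm(R)} holds;
\item the parameters are admissible for every proper CAT(0) space;
\item the parameters are admissible for the Euclidean plane.
\end{enumerate}
If {\rm(D)} holds, these are also equivalent to admissibility for every complete CAT(0) space.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, only (iii)$\Rightarrow$(i) remains. Let $\omega\neq0$. On $\mathbb C$, take $u=1$ and the resolvents $T_nx=x/(1+\ii\omega\gamma_n)$ of the monotone operator $x\mapsto\ii\omega x$. Then $x_n\to0$, and $\alpha_k=x_{k+1}-q_kx_k$ for $q_k:=(1-\alpha_k)/(1+\ii\omega\gamma_k)$. Hence
$$\sum_{k=m}^n\alpha_ke^{\ii\omega t_k}=x_{n+1}e^{\ii\omega t_n}-q_mx_me^{\ii\omega t_m}+\sum_{k=m+1}^nx_ke^{\ii\omega t_{k-1}}(1-q_ke^{\ii\omega\gamma_k}).$$
As $|1-q_ke^{\ii\omega\gamma_k}|\leq\alpha_k+\omega^2\gamma_k^2/2$, this tends to $0$ along every short sequence.
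\end{proof}

If only a lower bound on the step sizes is known, as in \eqref{old}, there is an exact answer with no side condition.

\begin{theorem}\label{stable}
Assume {\rm(H)} and let $\kappa>1$. The following are equivalent:
\begin{enumerate}[(i)]
\item condition {\rm(V)} holds;
\item $(\alpha_n)$, $(\gamma_n')$ are admissible for every complete CAT(0) space whenever $\gamma_n'\geq\gamma_n$ for all $n$;
\item $(\alpha_n)$, $(\gamma_n')$ are admissible for the plane whenever $\gamma_n\leq\gamma_n'\leq\kappa\gamma_n$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Increasing the step sizes increases the sizes of blocks, so it preserves (V). Thus (i)$\Rightarrow$(ii) by Theorem~\ref{main}, and (ii)$\Rightarrow$(iii) is trivial. If (V) fails, there is a short sequence of disjoint blocks $I_j$ with $\inf_j\alpha(I_j)>0$. Put
$$\eta:=\frac{\kappa-1}{\kappa+1},\qquad\omega:=1-\eta,\qquad h(t):=\frac{t+\eta\sin t}{\omega},$$
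so that $1\leq h'\leq\kappa$. The $2\pi$-periodic function $\cos(\omega h(t))$ has mean $-\theta$, where $\theta:=\frac1{2\pi}\int_0^{2\pi}\sin t\,\sin(\eta\sin t)\,dt>0$. By averaging, there are reals $\vp_j$ with
$$\sum_{k\in I_j}\alpha_k\cos(\omega h(t_k+\vp_j))\leq-\theta\alpha(I_j).$$
Set $\gamma_k':=h(t_k+\vp_j)-h(t_{k-1}+\vp_j)$ if $k-1,k\in I_j$, and $\gamma_k':=\gamma_k$ for all other $k$. Then $\gamma_k\leq\gamma_k'\leq\kappa\gamma_k$, the sequence $(I_j)$ is still short, and on $I_j$ the new times differ from $h(t_k+\vp_j)$ by a constant. So (R) fails for the new parameters, and (iii) fails by Theorem~\ref{exact}.
\end{proof}

The Tikhonov-type algorithm reduces to the Halpern-type one in the same way as in \cite{Sip22}.

\begin{corollary}
Let $(\beta_n)\subseteq[0,1]$ and $z_{n+1}=T_n(\beta_nu+(1-\beta_n)z_n)$. Assume that $\alpha_n:=\beta_{n+1}$ and $\gamma_n$ satisfy {\rm(H)} and {\rm(R)}, and that {\rm(D)} holds or $X$ is proper. Then $(z_n)$ converges strongly to $P_Fu$.
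\end{corollary}

\begin{proof}
The points $x_n:=\beta_nu+(1-\beta_n)z_n$ satisfy \eqref{hppa}, and $d(z_{n+1},w)\leq d(x_n,w)$.
\end{proof}

The ultraproduct method of Avigad and Iovino \cite{AviIov13} shows that the convergence is uniformly metastable.

\begin{corollary}
Fix parameters satisfying {\rm(H)}, {\rm(R)} and {\rm(D)}. For all $b,\eps>0$ and $f:\N\to\N$ there is a $\Theta\in\N$, independent of $X$, $(T_n)$, $u$ and $x_0$, with the following property. If $u$ and $x_0$ lie within $b$ of some $p\in F$, then there is an $N\leq\Theta$ such that $d(x_k,x_l)\leq\eps$ for all $k,l\in[N,N+f(N)]$.
\end{corollary}

\begin{proof}
Otherwise, choose for each $i$ an instance in which no $N\leq i$ works. The ultralimit of these spaces, based at the points $p$, is a complete CAT(0) space \cite[I.5.53 and II.3.10]{BriHae99}. The mappings, their fixed point and the relations \eqref{p2} and \eqref{hppa} pass to it. For every $N$, the limit iteration has two terms with indices in $[N,N+f(N)]$ at distance at least $\eps$. This contradicts Theorem~\ref{main}.
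\end{proof}

\subsection{Concrete examples}

Write $a_n\asymp b_n$ if $M^{-1}b_n\leq a_n\leq Mb_n$ for some $M$ and all $n$. The second part of the next result yields a discrete CAT(0) counterpart of the bounded variation theorem of \cite{CPS08}.

\begin{proposition}\label{bv}
Let $\alpha_n\to0$, and let $\eps_n\geq0$ satisfy $\eps_n\to0$ and $\sum_n|\eps_{n+1}-\eps_n|<\infty$. If $\alpha_n\asymp\eps_n\gamma_n$, then {\rm(D)} holds. If $\alpha_n=\eps_n\gamma_n$, then {\rm(R)} holds as well.
\end{proposition}

\begin{proof}
Let $[m,n]$ have size at most $M$. The index $m$ may be ignored, as $\alpha_m\to0$. If the sums of some reals $c_k$ over all sub-blocks of $[m+1,n]$ are at most $L\geq0$, then
\begin{equation}\label{abel}
\sum_{k=m+1}^n\eps_kc_k\leq Lv_m,\qquad\text{where }v_m:=\eps_{m+1}+\sum_{k>m}|\eps_{k+1}-\eps_k|\to0.
\end{equation}
To see this, split $\{k\in[m+1,n]\mid\eps_k>s\}$ into maximal blocks and integrate over $s>0$; the number of these blocks has integral at most $v_m$.

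Let $B$ have upper Banach density zero and let $\theta>0$. The $\gamma_k$ with $m<k\leq n$ and a given value of $\lfloor t_k\rfloor$ have sum at most $1+\sqrt M$. So \eqref{abel} applies to $c_k=\gamma_k(1_B(\lfloor t_k\rfloor)-\theta)$, with $L$ depending only on $B$, $\theta$ and $M$. Thus
$$\sum_{k=m+1}^n\eps_k\gamma_k1_B(\lfloor t_k\rfloor)\leq\theta\sum_{k=m+1}^n\eps_k\gamma_k+Lv_m.$$
As $\eps_k\gamma_k\asymp\alpha_k$, $\alpha([m,n])\leq M+1$ and $\theta$ is arbitrary, (D) follows.

Comparison with $\int e^{\ii\omega t}\,dt$ shows that the sums of $\gamma_ke^{\ii\omega t_k}$ over sub-blocks of $[m+1,n]$ have modulus at most $2/|\omega|+|\omega|M$. Applying \eqref{abel} to the real and imaginary parts and their negatives gives (R) when $\alpha_n=\eps_n\gamma_n$.
\end{proof}

\begin{corollary}\label{power}
Let $\alpha_n\asymp(n+1)^{-a}$ and $\gamma_n\asymp(n+1)^{-g}$, where $0<a\leq1$ and $g\in\R$.
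\begin{enumerate}[(i)]
\item If $g<a/2$, the parameters are admissible for every complete CAT(0) space.
\item If $a/2\leq g<a$, they are admissible for every complete CAT(0) space if and only if {\rm(R)} holds. It does hold for $\alpha_n=(n+1)^{-a}$ and $\gamma_n=(n+1)^{-g}$.
\item If $g\geq a$, they are not admissible for the plane.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{exact}. In (i), (V) holds by Lemma~\ref{par}. In (ii), use Proposition~\ref{bv} with $\eps_n=(n+1)^{g-a}$. In (iii), $\gamma_n/\alpha_n$ is bounded, so blocks of weight between $1$ and $2$ have bounded duration and size, and (R) fails by Lemma~\ref{par}.
\end{proof}

\section{Sharpness results}\label{sec:counter}

We now show that (D) cannot be deleted from Theorem~\ref{main}, and that the bounded factors in Corollary~\ref{power}(ii) cannot be allowed to grow. The space will be a cone in which many well-separated points of one orbit make angles of at most $\pi/3$ with a common direction.

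\subsection{Preparatory lemmas}

The times at which the orbit visits these points will come from a randomly perturbed Sidon set.

\begin{lemma}\label{sidon}
Let $j\geq1$ and $0<v\leq1/(6j^2)$. There is a nonempty finite set $\Lambda\subseteq[10/v,\infty)$ such that:
\begin{enumerate}[(i)]
\item $v|\lambda_1-\lambda_2|\geq9$ for distinct $\lambda_1,\lambda_2\in\Lambda$;
\item $v|\lambda_1-\lambda_2+\lambda_3-\lambda_4|\geq8$ for $\lambda_1,\dots,\lambda_4\in\Lambda$ with $\{\lambda_1,\lambda_3\}\cap\{\lambda_2,\lambda_4\}=\emptyset$;
\item $|\sum_{\lambda\in\Lambda}e^{\ii\omega\lambda}|\leq|\Lambda|/j$ whenever $1/j\leq|\omega|\leq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Lambda:=\{(10(s+2Ns^2)+\xi_s)/v\mid1\leq s\leq N\}$, where the $\xi_s$ are independent and uniformly distributed between $0$ and $1$. The integer $s+s'+2N(s^2+s'^2)$ determines $s+s'$ and $s^2+s'^2$, hence $\{s,s'\}$. So (i) and (ii) always hold. For $\omega$ as in (iii), each $e^{\ii\omega\lambda}$ has expectation of modulus at most $2v/|\omega|\leq1/(3j)$. By Hoeffding's inequality, the average of these $N$ terms exceeds $2/(3j)$ in modulus with probability exponentially small in $N$, uniformly in $\omega$. With $j$ and $v$ fixed, this average is $O(N^3)$-Lipschitz in $\omega$, so it suffices to have the bound $2/(3j)$ at $O(N^3)$ values of $\omega$. By the union bound, (iii) holds with positive probability for large $N$.
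\end{proof}

The Euclidean cone over a metric space $Z$ consists of the pairs $(r,z)\in[0,\infty)\times Z$, with all $(0,z)$ identified to an apex $o$. Its metric is given by
$$d^2((r,z),(r',z'))=r^2+r'^2-2rr'\cos\min(\pi,d(z,z')).$$
If $Z$ is a complete CAT(1) space, then the cone is a complete CAT(0) space, by Berestovskii's theorem \cite[I.5.9 and II.3.14]{BriHae99}.

\begin{lemma}\label{cone}
Let $Y$ be a complete CAT(0) space and $v\in\ell^2$ a unit vector. Let a group act on $Y\times\ell^2$ by isometries commuting with the maps $(p,h)\mapsto(p,h+tv)$, in such a way that each nontrivial element moves each point by at least $2\pi$. Let $Z$ be the metric quotient and $R_t$ the induced isometries of $Z$. Then the cone $X$ over $Z$ is a complete CAT(0) space. Moreover, if
$$J_\gamma(r,z):=\left(\frac r{\sqrt{1+\gamma^2}},R_{\arctan\gamma}z\right)\qquad(\gamma\geq0),$$
then $(J_{\gamma_n})$ is jointly firmly nonexpansive with respect to $(\gamma_n)$, with $F=\{o\}$.
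\end{lemma}

\begin{proof}
An open ball of radius $\pi$ in $Y\times\ell^2$ meets each orbit at most once. So the projection, which is $1$-Lipschitz, preserves distances less than $\pi$ and maps open balls of radius $\pi/2$ isometrically onto such balls. It follows that $Z$ is complete, that its points at distance less than $\pi$ are joined by geodesics, and that paths lift with the same length. A geodesic triangle of perimeter less than $2\pi$ lifts to a closed path, and hence to a geodesic triangle with the same side lengths. The lift lies in a CAT(0) space, so it satisfies the CAT(1) inequality, and therefore so does its projection. Thus $Z$ is CAT(1).

Each $J_\gamma$ multiplies distances by $(1+\gamma^2)^{-1/2}$ and fixes $o$, so $F=\{o\}$. Let $x=(r,z)$. The map $r'e^{\ii\theta}\mapsto(r',R_\theta z)$ embeds the quadrant $0\leq\theta\leq\pi/2$ of $\mathbb C$ isometrically in $X$. In these coordinates $x=r$ and $J_\gamma x=r/(1-\ii\gamma)$, so
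$$(1-s)x+sJ_\gamma x=r\,\frac{1-\ii(1-s)\gamma}{1-\ii\gamma},\qquad J_{(1-s)\gamma}\big((1-s)x+sJ_\gamma x\big)=J_\gamma x.$$
If $(1-s)\gamma_n=(1-t)\gamma_m=\gamma$, the required inequality is now the nonexpansiveness of $J_\gamma$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{counter}
Let $0<a\leq1$, $a/2\leq g<a$ and $\gamma_n=(n+1)^{-g}$. Let $M_n\geq1$ tend to infinity. Then there are weights $\alpha_n\in(0,1]$ satisfying {\rm(H)}, {\rm(R)} and
$$(n+1)^{-a}\leq\alpha_n\leq M_n(n+1)^{-a},$$
a complete CAT(0) space $X$, a point $u\in X$ and a jointly firmly nonexpansive family with respect to $(\gamma_n)$, having a unique fixed point, such that \eqref{hppa} diverges for every $x_0\in X$.
\end{theorem}

\begin{proof}
{\bf The weights.} Put $\bar\alpha_n:=(n+1)^{-a}$. We shall take $\alpha_n=\bar\alpha_n+\alpha_n'$, with $\alpha_n'\geq0$ supported on blocks $I_1,I_2,\dots$ which we define recursively. Put $q_0=\tau_0:=10$. At stage $j\geq1$, let $v_j:=100^{-j}/\tau_{j-1}$, let $\Lambda_j$ be given by Lemma~\ref{sidon} for $j$ and $v_j$, and let $q_j\geq4\max\Lambda_j$ be a multiple of $q_{j-1}$. For an index $n_j$ beyond the previous blocks, set
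$$m_j:=\left\lceil\frac{n_j^{a-g}}{jq_j}\right\rceil,\qquad\tau_j:=m_jq_j,\qquad I_j:=\{n>n_j\mid t_n\leq t_{n_j}+\tau_j\}.$$
Note that $\tau_{j-1}<\min\Lambda_j<\tau_j$. If $n_j$ is large enough, then $m_j\geq j$ and
\begin{equation}\label{small}
\sum_{n\in I_j}\gamma_n^2\leq\sum_{n\in I_j}\bar\alpha_n\leq\tau_jn_j^{g-a}\leq2/j.
\end{equation}
In particular $\sum_{I_j}1/(n+1)\leq2$, so for large $n_j$ we have $n+1\leq8n_j$ on $I_j$.

Call {\it slots} the disjoint real intervals
$$t_{n_j}+lq_j+\lambda+[0,1/j),\qquad0\leq l<m_j,\quad\lambda\in\Lambda_j.$$
For each slot, divide the mass $1/(m_j|\Lambda_j|)$ equally among the indices $n$ with $t_n$ in that slot. This defines $\alpha_n'$ on $I_j$, with $\sum_{I_j}\alpha_n'=1$. For large $n_j$, each slot contains at least $n_j^g/(2j)$ of the $t_n$, so
$$\alpha_n'\leq\frac{2j}{m_jn_j^g}\leq2j^2q_jn_j^{-a}\leq16j^2q_j\bar\alpha_n.$$
As $q_j$ was fixed before $n_j$, we may take $n_j$ so large that $\alpha_n\leq\min(1,M_n\bar\alpha_n)$ on $I_j$. This completes stage $j$.

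Clearly (H) holds. To check (R), fix $\omega\neq0$ and a short sequence of blocks. It is also short for $(\bar\alpha_n)$, so the contribution of the $\bar\alpha_n$ tends to $0$ by Corollary~\ref{power}. Each block $I$ of the sequence meets boundedly many $I_j$, since $\alpha(I_j)\geq1$, and these $j$ tend to infinity. Group the slots of stage $j$ according to $l$. Each group has mass $1/m_j$, and $I$ covers at most two groups only partially. So, for large $j$, Lemma~\ref{sidon}(iii) gives
$$\Big|\sum_{n\in I\cap I_j}\alpha_n'e^{\ii\omega t_n}\Big|\leq\frac1j+\frac{|\omega|}j+\frac2{m_j}\to0.$$

\medskip\noindent{\bf The space.} Choose $v_0>0$ so that $v:=(v_j)_{j\geq0}$ is a unit vector of $\ell^2$. Then $v_jq_j\geq9$ for all $j\geq0$. Let $\Gamma\subseteq\ell^2$ be the group of finitely supported sequences whose $j$th coordinate lies in $v_jq_j\Z$. We have
\begin{equation}\label{lattice}
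\dist(tv,\Gamma)\geq v_j\dist(t,q_j\Z),\qquad\dist(lq_jv,\Gamma)\leq\tau_j\sum_{i>j}v_i\leq\frac1j\quad(0\leq l<m_j),
\end{equation}
the second estimate because $q_0,\dots,q_j$ divide $q_j$.

Form a multigraph with vertex set $\N$ having, for each $j\geq1$ and $\lambda\in\Lambda_j$, an edge of length $\pi/3$ between $0$ and $j$, labelled $\lambda$. For an edge path, let $\chi$ be the sum of its labels, counted positively when leaving $0$ and negatively when returning. Let the tree $Y$ be the universal cover, with a root $p_0$ over $0$, and let $\Pi$ be the fundamental group. Then $\chi$ is a homomorphism $\Pi\to\R$, and $\Pi\times\Gamma$ acts on $Y\times\ell^2$ by
$$(\vp,\xi)(p,h):=(\vp p,\ h-\chi(\vp)v+\xi).$$

We check that nontrivial elements move every point by at least $2\pi$. If $\vp=1$, this holds since $\|\xi\|\geq9$. Otherwise, $\vp$ moves each point of $Y$ by at least the length of a cyclically reduced loop in its conjugacy class. This is enough if the loop has at least six edges. As the graph is bipartite, two cases remain:
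\begin{itemize}
\item $\chi(\vp)=\lambda_1-\lambda_2$, with distinct $\lambda_1,\lambda_2\in\Lambda_j$;
\item $\chi(\vp)=\lambda_1-\lambda_2+\lambda_3-\lambda_4$, with $\lambda_1,\lambda_2\in\Lambda_j$, $\lambda_3,\lambda_4\in\Lambda_i$, $i\leq j$ and $\{\lambda_1,\lambda_3\}\cap\{\lambda_2,\lambda_4\}=\emptyset$.
\end{itemize}
If $i<j$, then $v_j|\lambda_3-\lambda_4|\leq v_j\tau_{j-1}\leq1$. So Lemma~\ref{sidon} and the choice of $q_j$ always give $8/v_j\leq|\chi(\vp)|\leq q_j/2$. By \eqref{lattice}, the second coordinate moves by at least $8>2\pi$.

Let $Z$, $R_t$, $X$ and $T_n:=J_{\gamma_n}$ be given by Lemma~\ref{cone}. For a vertex $p$ of $Y$, let $\chi(p)$ be the value of $\chi$ on the path from $p_0$ to $p$. The points $(p,-\chi(p)v)$ with $p$ over $j$ all project to a single point $z_j\in Z$. If $p$ is the neighbour of $p_0$ along the edge labelled $\lambda\in\Lambda_j$, then $R_\lambda z_j$ is the image of $(p,0)$. Hence
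\begin{equation}\label{near}
d(z_0,R_\lambda z_j)\leq\pi/3\quad\text{for all }\lambda\in\Lambda_j.
\end{equation}
We take $u:=(1,z_0)$.

\medskip\noindent{\bf Divergence.} For $z'\in Z$, define $f_{z'}:X\to\R$ by
$$f_{z'}(r,z):=r\cos\min(\pi,d(z,z'))=\lim_{r'\to\infty}\big(r'-d((r,z),(r',z'))\big).$$
This function is concave along geodesics, $|f_{z'}(x)|\leq d(x,o)$, and
$$f_{R_{\arctan\gamma}z'}(J_\gamma x)=f_{z'}(x)/\sqrt{1+\gamma^2}.$$
Fix $j$. For $n\in I_j\cup\{n_j\}$, put
$$\theta_n:=\sum_{k=n_j+1}^n\arctan\gamma_k,\qquad\zeta_n:=R_{\theta_n}z_j,\qquad c_n:=f_{\zeta_n}(x_{n+1}).$$
By \eqref{small}, $|\theta_n-(t_n-t_{n_j})|\leq2/j$. If $t_n$ lies in a slot, \eqref{lattice} and \eqref{near} therefore give $d(z_0,\zeta_n)\leq\pi/3+4/j$, so $f_{\zeta_n}(u)\geq1/2-4/j$. For all $n$ we have $f_{\zeta_n}(u)\geq-1$.

Let $D_j:=\sup_{n>n_j}d(x_n,o)$. By concavity, for $n\in I_j$,
$$c_n\geq\alpha_nf_{\zeta_n}(u)+\frac{1-\alpha_n}{\sqrt{1+\gamma_n^2}}\,c_{n-1}\geq c_{n-1}+\alpha_nf_{\zeta_n}(u)-(\alpha_n+\gamma_n^2)D_j.$$
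Summing over $I_j$ and using \eqref{small} and $\sum_{I_j}\alpha_n'=1$, we get
$$2D_j\geq\frac12-\frac6j-\Big(1+\frac4j\Big)D_j.$$
Hence $\limsup_nd(x_n,o)\geq1/6$, and $(x_n)$ does not converge to $o=P_Fu$. By Theorem~\ref{main}, it is then not relatively compact, so it has no limit.
\end{proof}

By Theorem~\ref{exact}, these same parameters are admissible for every proper CAT(0) space. So any criterion valid for all parameters and all complete CAT(0) spaces must be strictly stronger than (R), while being implied by (R) together with (D). We leave its determination open.

\end{document}
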